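\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erfc}{erfc}

\title{A short proof of optimality for approximate information maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate information maximization (AIM) plays a bandit game by greedily
reducing an approximation to the entropy of the largest mean reward.
Barbier-Chebbah, Vestergaard, Masson and Boursier introduced it and showed that
it attains the Lai--Robbins bound for Gaussian rewards. We give a short,
self-contained proof of their theorem, for the same algorithm, any number of arms
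and any mean vector. The entropy formula enters only through two deterministic
inequalities, which are weak forms of those satisfied by the IMED policy of Honda
and Takemura. They bound the number of suboptimal pulls along each trajectory, at
all horizons at once, up to one integrable random variable. The argument also
identifies the almost sure growth rate of these numbers.
\end{abstract}

\section{Introduction}

In a stochastic bandit game, a player learns the value of an arm only by pulling
it. \citet{lai} determined how often any uniformly good policy must pull each
inferior arm. Their bound is attained by upper confidence bound methods
\citep{cappe}, by Thompson sampling \citep{kaufmann} and by the indexed minimum
empirical divergence policy \citep[IMED,][]{honda}.

Information maximization starts from a different objective: it selects the arm
that should teach the most about the largest mean reward. Simulations and
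heuristic arguments first suggested that this also minimizes regret
\citep{reddy,aim0}. \citet{aim} then derived a closed-form version, AIM, and
established its asymptotic optimality for Gaussian rewards.

Theirs is the only earlier proof we know of, and our comparisons refer to its
arXiv version. Following \citet{kaufmann}, it first shows that an optimal arm is
likely to have $\sqrt t$ pulls at time $t$. This step uses a deviation threshold
tuned to $\ln t-\ln\ln t$, for which the failure probabilities are only just
summable. Suboptimal pulls are then divided among four events. Altogether, the
proof takes five lemmas and a self-normalized deviation inequality of
\citet{garivier}.

The analysis of IMED suggests a shorter route, and we borrow two ideas from it.
\citet{honda} bound the time during which an optimal arm is underestimated by the
exponential of its index, which has finite expectation.
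\citet[Lemmas~7 and~8]{saber} organize the analysis around a pair of empirical
upper and lower bounds on the numbers of pulls. Their results do not apply to
AIM, whose scores couple all the arms and are bypassed in some rounds by a default
rule.

\paragraph{Contributions.}
We show that AIM satisfies weak versions of the two IMED inequalities, and we
handle its default rule by a counting argument. The theorem then follows in two
short steps. We need no estimate of the number of optimal pulls at each time, no
time-dependent threshold, and no deviation inequality beyond Chernoff bounds at a
fixed sample size. No result of the bandit literature is used in the proof.

\paragraph{Organization.}
Sections~\ref{sec:setting} and~\ref{sec:algo} define the game and the algorithm.
Section~\ref{sec:bound} states the theorem and outlines the argument, and
Section~\ref{sec:ext} gives two by-products. The full proof is in
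Appendix~\ref{app:proof}.

\section{Setting}\label{sec:setting}

There are $K\ge2$ arms. The $n$th pull of arm $k$ returns
$X_{k,n}\sim\mathcal N(\mu_k,\sigma^2)$. These variables are independent, and we
regard them as drawn before the game starts \citep[Section~4.6]{lattimore}. Let
$\hmu_{k,n}$ be the average of $X_{k,1},\dots,X_{k,n}$, and let $N_k(T)$ be the
number of pulls of arm $k$ in the first $T$ rounds. With $\mu^*=\max_k\mu_k$ and
$\Delta_k=\mu^*-\mu_k$, the pseudo-regret is
\begin{equation}\label{eq:regret}
R(T)=\sum_{k:\Delta_k>0}\Delta_k\,\E[N_k(T)].
\end{equation}
Several arms may be optimal. Within a given round, the \emph{count} $N_k$ and the
empirical mean $\hmu_k=\hmu_{k,N_k}$ always refer to the values before the pull.

We use two standard tail bounds. The first is the Gaussian Chernoff bound: for
either sign and all $y\ge0$,
\begin{equation}\label{eq:tail}
\Prob\big(\pm(\hmu_{k,n}-\mu_k)>y\big)\le e^{-ny^2/(2\sigma^2)}.
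\end{equation}
The second says that a binomial variable with parameters $(n,\rho)$ is at most
$\rho n/2$ with probability at most $e^{-\rho^2n/2}$ \citep{hoeffding}.

\section{Approximate information maximization algorithm}\label{sec:algo}

AIM starts by pulling every arm once. In each later round, the \emph{leader} $M$
is an arm of largest empirical mean, and the other arms are \emph{challengers}.
Write
\[
N=N_M,\qquad d_j=\hmu_M-\hmu_j\ge0 .
\]
We call the round \emph{scored} if $N_j<N$ for every challenger $j$. In a scored
round, set
\begin{equation}\label{eq:u}
u_j=\frac{N_jd_j}{N-N_j}
+\sqrt{\frac{NN_jd_j^2}{(N-N_j)^2}+\frac{\sigma^2\ln(N/N_j)}{N-N_j}},
\qquad
x_j=\sqrt{\frac{N_j}{2\sigma^2}}\,(d_j+u_j).
\end{equation}
The score of challenger $k$ is
\begin{equation}\label{eq:score}
\Delta_{M,k}=-b+\sum_{j\ne M}p_j+q_k,
\end{equation}
where, with $g(x)=xe^{-x^2}/(4\sqrt\pi)$ and $L=\ln\big(N/(2\pi e\sigma^2)\big)$,
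\begin{gather*}
b=\frac12\ln\Big(1+\frac1N\Big)
-\frac1{2N}\min\Big(\frac12\sum_{j\ne M}\erfc(x_j),\,1-\frac1K\Big),\\
p_j=\frac{N_j}{N^2}\,(L-3+2x_j^2)\,g(x_j),
\qquad
q_j=\frac{1}{N_j^2}\,(L+2N_j+2x_j^2)\,g(x_j).
\end{gather*}
This is exactly the expression of \citet[Appendix~A.6]{aim}, whose approximate
intersection point is $\hmu_M+u_j$. Their Algorithm~1 is the following rule, in
which ties between maximizers may be broken arbitrarily.
\begin{itemize}
\item If the round is not scored, pull the leader by default.
\item If the round is scored, take a challenger $k$ maximizing $\Delta_{M,k}$, or
equivalently $q_k$. Pull $k$ if $\Delta_{M,k}>0$, and pull the leader otherwise.
\end{itemize}

\section{Regret bound}\label{sec:bound}

We prove the main theorem of \citet{aim} together with its non-asymptotic form.

\begin{theorem}\label{thm:main}
Let the rewards be Gaussian with variance $\sigma^2$ and arbitrary means
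$\boldsymbol\mu\in\mathbb R^K$. For every $\delta\in(0,1)$ there is a finite
constant $B(\boldsymbol\mu,\sigma,\delta)$ such that, under AIM,
\[
R(T)\le\sum_{k:\Delta_k>0}\frac{2\sigma^2\ln T}{(1-\delta)\Delta_k}
+B(\boldsymbol\mu,\sigma,\delta)
\qquad\text{for all }T\ge1.
\]
Consequently,
\[
\limsup_{T\to\infty}\frac{R(T)}{\ln T}
\le\sum_{k:\mu_k<\mu^*}\frac{2\sigma^2}{\mu^*-\mu_k}.
\]
\end{theorem}

\paragraph{Sketch of the proof.}
Lemma~\ref{lem:score} extracts two facts about scored rounds with $N$ large.
First, a challenger $k$ is pulled only if $N_kd_k^2\le2\sigma^2(1+\eps)\ln N$.
Second, if the count of the pulled arm is comparable to $N$, then
$N\le CN_j\exp\big(N_j(d_j+\eps)^2/(2\sigma^2)\big)$ for every challenger $j$.
Lemma~\ref{lem:round} shows that rounds of this second kind occur at every large
scale.

Consider one such round. If its leader is suboptimal, we apply the second fact to
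an optimal arm. This bounds $N$ by a random variable that depends only on the
rewards of that arm, and which is integrable by Lemma~\ref{lem:W}. Beyond that
scale the leader of the round is therefore optimal, and it has enough samples to
remain accurately estimated forever. From then on, the first fact gives the
Lai--Robbins constant.\hfill$\square$

\medskip
Lemma~\ref{lem:round} is needed because counts can be equal. In their first
auxiliary lemma, \citet{aim} deduce an inequality between scores from the last
pull of the most pulled arm. If another arm had the same count at that moment,
however, the pull was made by default and no score was evaluated. That case is not
discussed there, and our proof covers it. As in their statement, the additive
constant is left unspecified. Ours is not optimized, and our treatment of equal
counts makes it grow exponentially with $K$.

\section{Extensions}\label{sec:ext}

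\paragraph{Almost sure behavior.}
Strong laws for the numbers of suboptimal pulls are known for Thompson sampling
and for upper confidence bounds \citep[see][]{fan}. Our lemmas give the analogous
law for AIM, proved in Appendix~\ref{app:as}.

\begin{corollary}\label{cor:as}
Under AIM, every suboptimal arm $k$ satisfies
$N_k(T)/\ln T\to2\sigma^2/\Delta_k^2$ almost surely.
\end{corollary}

\paragraph{Sub-Gaussian rewards.}
The proof uses normality only through \eqref{eq:tail} and the fact that
$\Prob(X_{k,1}>\mu_k+\eps)>0$. Both hold for non-constant $\sigma^2$-sub-Gaussian
rewards once $\eps$ is small, so the bounds of Theorem~\ref{thm:main} hold for
such rewards too. A guarantee for AIM with sub-Gaussian rewards is also reported
by \citet{aim2}.

\section{Conclusion}

The optimality of AIM follows from two inequalities that it shares, up to small
losses, with IMED. The entropy approximation appears only in
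Lemma~\ref{lem:score}. Any other score used with the same default rule is
therefore optimal for Gaussian rewards as soon as it satisfies that lemma, which
can be checked without any probabilistic argument.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We may assume that arm $1$ is optimal and that some arm is not. Fix $\eps>0$ such
that $3\eps\le\Delta_k$ for every suboptimal arm $k$. We prove the following
pathwise statement.

\begin{theorem}\label{thm:path}
There is a random variable $Z$ with $\E[Z]<\infty$ such that, almost surely, for
every suboptimal arm $k$ and every $T\ge1$,
\[
N_k(T)\le Z+\frac{2\sigma^2(1+\eps)\ln T}{(\Delta_k-2\eps)^2}.
\]
\end{theorem}

Theorem~\ref{thm:main} follows by inserting this bound in \eqref{eq:regret}, with
$\eps$ so small that $(1+\eps)(1-\delta)\Delta_k^2\le(\Delta_k-2\eps)^2$ for every
suboptimal $k$.

\begin{proof}
Take $\eta$ and $\tau$ from Lemma~\ref{lem:round}, the corresponding $C$ from
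Lemma~\ref{lem:score}, and $W$ from Lemma~\ref{lem:W}. Let $m$ be the least
integer greater than $\max(\tau,C,CW)$, and set $Z=2Km$. Then $\E[Z]<\infty$.

\emph{Step 1: after round $Z$, the largest empirical mean is always at least
$\mu^*-\eps$.}
Consider the round provided by Lemma~\ref{lem:round}(b), in which $N>m$. Suppose
that its leader $M$ is suboptimal. Then arm $1$ is a challenger, and
$\hmu_M\le\mu_M+\eps\le\mu^*-2\eps$ by Lemma~\ref{lem:round}(a). Hence
$0<d_1+\eps\le\mu^*-\eps-\hmu_1$, and Lemma~\ref{lem:score}(b) gives
\[
N\le CN_1\exp\Big(\frac{N_1(\mu^*-\eps-\hmu_1)^2}{2\sigma^2}\Big)\le CW<m,
\]
a contradiction. So an optimal arm has more than $m$ pulls by round $Z$. By
Lemma~\ref{lem:round}(a), its empirical mean never again falls below $\mu^*-\eps$.

\emph{Step 2: counting the pulls.}
Suppose that a suboptimal arm $k$ is pulled in a round $t\le T$ with count
$N_k\ge Z$. Then $t>Z$ and $\hmu_k\le\mu_k+\eps$, so Step~1 gives
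$d_k\ge\Delta_k-2\eps>0$. Thus $k$ is a challenger, the round is scored, and
$C\le N_k<N\le T$. By Lemma~\ref{lem:score}(a),
\[
N_k\le\frac{2\sigma^2(1+\eps)\ln T}{(\Delta_k-2\eps)^2}.
\]
At the last pull of $k$ up to round $T$, the count $N_k(T)-1$ therefore either
satisfies this bound or is at most $Z-1$. As $Z\ge1$, the theorem follows.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is deterministic. It is the only place where the formula for the
scores is used.

\begin{lemma}\label{lem:score}
For every $\eta>0$ there is a constant $C=C(K,\sigma,\eps,\eta)$ such that the
following hold in every scored round with $N\ge C$.
\begin{enumerate}
\item[(a)] If a challenger $k$ is pulled, then
$N_kd_k^2\le2\sigma^2(1+\eps)\ln N$.
\item[(b)] If the pulled arm has count at least $\eta N$, then every challenger
$j$ satisfies
\[
N\le CN_j\exp\Big(\frac{N_j(d_j+\eps)^2}{2\sigma^2}\Big).
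\]
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants, and the meaning of ``large $N$'', depend only on
$K,\sigma,\eps,\eta$. For large $N$ we have $3\le L=O(\ln N)$. The definitions and
the bounds $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$ then give
\begin{equation}\label{eq:basic}
\frac1{2K}-\frac1{4N}\le Nb\le\frac12,
\qquad
0\le Np_j\le(L+2x_j^2)\,g(x_j),
\qquad
g(x_j)\le N_jq_j .
\end{equation}

(a) Suppose that $k$ maximizes $q_k$ and violates the stated inequality. Then
$x_k^2>(1+\eps)\ln N$, because $u_k\ge0$. Since $g(x)$ and $x^2g(x)$ decrease for
$x\ge2$,
\[
q_k\le(L+2+2x_k^2)\,g(x_k)=O\big(N^{-1-\eps}\ln^{3/2}N\big).
\]
For large $N$, every challenger $j$ thus satisfies
$g(x_j)\le Nq_j\le Nq_k\le N^{-\eps/2}$. As $x^4g(x)$ is bounded, we have
$x_j^2g(x_j)=O\big(g(x_j)^{1/2}\big)$, and so $Np_j=O(N^{-\eps/4})$ by
\eqref{eq:basic}. Therefore
\[
N\Delta_{M,k}\le-\frac1{2K}+\frac1{4N}+O(N^{-\eps/4}).
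\]
This is negative for large $N$, so $k$ is not pulled.

(b) We first check that $q_j=O(1/N)$. If the leader is pulled, then
$\Delta_{M,j}\le0$, so $q_j\le b\le1/(2N)$. If a challenger $k$ is pulled, then
$q_j\le q_k=O\big((L+N_k)/N_k^2\big)=O(1/N)$, because $g(x)$ and $x^2g(x)$ are
bounded and $N_k\ge\eta N$. With $r=N_j/N$, \eqref{eq:basic} now gives
\[
x_je^{-x_j^2}=O(r).
\]
Also, $\ln(N/N_j)\ge(N-N_j)/N$ gives $u_j^2\ge\sigma^2/N$, and so
$x_j\ge\sqrt{r/2}$. If $x_j\ge1$, the display yields $e^{-x_j^2}=O(r)$. If
$x_j<1$, it yields $\sqrt r=O(r)$, that is, $1=O(r)$. In both cases
\[
N=O\big(N_je^{x_j^2}\big)
=O\Big(N_j\exp\Big(\frac{N_j(d_j+u_j)^2}{2\sigma^2}\Big)\Big).
\]
It remains to replace $u_j$ by $\eps$. If $N_j>N/2$ or $N_jd_j^2>2\sigma^2\ln N$,
then (b) holds trivially for any $C\ge2$. Otherwise, \eqref{eq:u} shows that for
large $N$
\[
u_j\le\frac{2\sqrt{NN_jd_j^2}}{N-N_j}+\sqrt{\frac{\sigma^2\ln N}{N-N_j}}
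\le5\sqrt{\frac{2\sigma^2\ln N}{N}}\le\eps.\qedhere
\]
\end{proof}

The second lemma supplies a round to which Lemma~\ref{lem:score}(b) applies.

\begin{lemma}\label{lem:round}
There are a constant $\eta>0$ and a random variable $\tau\ge0$ with
$\E[\tau]<\infty$ such that, for every integer $m>\tau$:
\begin{enumerate}
\item[(a)] $|\hmu_{k,m}-\mu_k|\le\eps$ for every arm $k$;
\item[(b)] one of the first $2Km$ rounds is scored, has $N>m$, and pulls an arm of
count at least $\eta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an integer $n$ \emph{lucky} if $X_{k,n}>\mu_k+\eps$ for all $k$. Integers are
lucky independently, with a common probability $\rho>0$. Set $\eta=\rho/(4K)$. Let
$\tau$ be the supremum of those $m\ge1$ for which (a) fails or $(m,2m]$ contains
at most $\rho m/2$ lucky integers, with $\tau=0$ if there is no such $m$. The two
tail bounds of Section~\ref{sec:setting} give
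\[
\E[\tau]\le\sum_{m\ge1}m\Big(2Ke^{-m\eps^2/(2\sigma^2)}+e^{-\rho^2m/2}\Big)<\infty .
\]

Only (b) remains. Let $m>\tau$ and let $n\in(m,2m]$ be lucky. Let $k$ be the first
arm to receive an $n$th pull. This happens within $2Km-1$ rounds, because
$2Km-1>K(n-1)$. Arm $k$ is the leader at that pull, since its count is maximal and
a challenger is pulled only when its count is below the leader's. The pull
strictly increases its empirical mean, since
$X_{k,n}>\mu_k+\eps\ge\hmu_{k,n-1}$. In the next round, $k$ is therefore still the
leader, and its count exceeds all the others. That round is scored, with $N=n$.

We have found more than $\rho m/2$ scored rounds with $m<N\le2m$ among the first
$2Km$ rounds. Each arm is pulled at most once at each count, so at most
$K\cdot2\eta m=\rho m/2$ rounds pull an arm whose count lies in $[1,2\eta m]$. One
of our rounds therefore pulls an arm of count greater than $2\eta m\ge\eta N$.
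\end{proof}

The last lemma is a Gaussian form of the integrability argument of \citet{honda}.

\begin{lemma}\label{lem:W}
Let $Y_n=\mu^*-\eps-\hmu_{1,n}$ and
$W=\sum_{n\ge1}n\,e^{nY_n^2/(2\sigma^2)}\mathbf 1\{Y_n>0\}$. Then $\E[W]<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $\Prob(Y_n>y)\le e^{-n(y+\eps)^2/(2\sigma^2)}$ for $y\ge0$.
Hence
\begin{align*}
\E\Big[e^{nY_n^2/(2\sigma^2)}\mathbf 1\{Y_n>0\}\Big]
&=\Prob(Y_n>0)+\int_0^\infty\frac{ny}{\sigma^2}\,e^{ny^2/(2\sigma^2)}\,
\Prob(Y_n>y)\,\mathrm dy\\
&\le e^{-n\eps^2/(2\sigma^2)}
\Big(1+\int_0^\infty\frac{ny}{\sigma^2}\,e^{-n\eps y/\sigma^2}\,\mathrm dy\Big)
=e^{-n\eps^2/(2\sigma^2)}\Big(1+\frac{\sigma^2}{n\eps^2}\Big).
\end{align*}
This remains summable after multiplication by $n$.
\end{proof}

\section{Proof of Corollary~\ref{cor:as}}\label{app:as}

Fix $\eps$ as in Appendix~\ref{app:proof}, and fix a trajectory on which $\tau$
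and $W$ are finite. Step~1 in the proof of Theorem~\ref{thm:path} applies to any
integer $m>\max(\tau,C,CW)$, hence to $m=\lfloor T/(2K)\rfloor$ for large $T$. It
provides a scored round $t\le T$ with an optimal leader. In that round $k$ is a
challenger, and Lemma~\ref{lem:score}(b) gives
\[
\lfloor T/(2K)\rfloor\le CN_k\exp\Big(\frac{N_k(d_k+\eps)^2}{2\sigma^2}\Big).
\]
The empirical means are bounded along the trajectory, so this count $N_k$ tends to
infinity with $T$. For large $T$ we thus have $N_k>\tau$ and
$d_k\le\Delta_k+2\eps$. We take logarithms and use $N_k\le N_k(T)=O(\ln T)$.
Together with Theorem~\ref{thm:path}, this gives
\[
\frac{2\sigma^2}{(\Delta_k+3\eps)^2}
\le\liminf_{T\to\infty}\frac{N_k(T)}{\ln T}
\le\limsup_{T\to\infty}\frac{N_k(T)}{\ln T}
\le\frac{2\sigma^2(1+\eps)}{(\Delta_k-2\eps)^2}.
\]
Letting $\eps\to0$ along a sequence proves the corollary.\hfill$\square$

\end{document}
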